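\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Property}[Theorem]{Property}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\off}{off}

\title{\textbf{Optimality and Existence of\\ Semi-regular Spanning Bipartite Block Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effects on the $v=v_1v_2$ edges of $K_{v_1,v_2}$ are to be estimated from their totals on $N$ subgraphs. Chisaki, Fuji-Hara and Miyamoto showed that a semi-regular spanning bipartite block design (SBBD), if one exists, is A-optimum among equireplicate designs with semi-regular blocks of the same degrees. We remove the restriction on the competing designs and, for $N$ above a threshold, the assumption of existence. Let the blocks have density $\rho$, and let their degrees and those of their complements be at least two. We prove that a semi-regular SBBD exists for every $N\ge C\min(\rho,1-\rho)^{-16}\,v(\log v)^5$ that satisfies the divisibility condition. Every such design has $N>(v_1-1)(v_2-1)$, so for densities bounded away from $0$ and $1$ the threshold is best possible up to the logarithmic factor. For these $N$ we characterize the A-, D- and E-optimum designs among all $(0,1)$-matrices with the same number of ones. For the other $N$ above the threshold we find the A-optimum value up to a relative error $O_\rho(v/N^2)$. On $K_{n,n}$, the existence problem for regular SBBDs is settled for all $N$ and almost all degrees.
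\\[0.3cm]
\textbf{Keywords.} spanning bipartite block design, A-optimum, rectangular design, divisibility condition, switch, matrix concentration
\\[0.3cm]
\textbf{AMS classification.} 62K05, 62K10, 05B05
\end{abstract}

\section{Introduction}

Suppose that each edge $(i,j)$ of the complete bipartite graph $K_{v_1,v_2}$, with sides $V_1$ and $V_2$, carries an unknown effect $\tau_{ij}$. One observation returns the total of the effects on a chosen subgraph, called a block, plus an error. For $N$ observations the model is
\begin{equation}\label{model}
\mathbf y=X\boldsymbol\tau+\boldsymbol\epsilon,\qquad
\sum_{j}\tau_{ij}=0\ \ (i\in V_1),\qquad \sum_i\tau_{ij}=0\ \ (j\in V_2).
\end{equation}
The rows of $X$ are the incidence vectors of the blocks, and the errors are uncorrelated with equal variance. There are $v=v_1v_2$ effects and $d=(v_1-1)(v_2-1)$ free parameters. We ask for the best $X$.

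Chisaki, Fuji-Hara and Miyamoto \cite{CFM} introduced this model together with spanning bipartite block designs (SBBDs). Their main theorem \cite[Theorem 3.8]{CFM} concerns blocks with constant degree $k_1$ on $V_1$ and $k_2$ on $V_2$. It states that an SBBD with such blocks is A-optimum in the class $\Omega$ of equireplicate designs with such blocks in which all contrasts are estimable. The theorem identifies an optimum only where an SBBD is available. Their construction needs an ordered design and a balanced incomplete block design (BIBD) with exactly $v_1$ blocks on $v_2$ points. For $k$-regular blocks in $K_{n,n}$ this forces $(n-1)\mid k(k-1)$, which leaves $n^{o(1)}$ degrees $k$.

In this paper we let $2\le k_1\le v_2-2$ and $2\le k_2\le v_1-2$ be arbitrary, subject to $k_1/v_2=k_2/v_1$. Write this density as $\rho=a/g$ in lowest terms, and put
\begin{equation}\label{N01}
N_0=\frac{g\,d}{\gcd(d,\,a(g-a))},\qquad
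N_1=C\min(\rho,1-\rho)^{-16}\,v(\log v)^5,
\end{equation}
where $C$ is a large absolute constant. We prove the following.
\begin{quote}
\emph{For $N\ge N_1$, a semi-regular SBBD with $N$ blocks exists if and only if $N_0\mid N$. In that case the least A-value among all $N\times v$ $(0,1)$-matrices with $Nv\rho$ ones is $d^2/(Nv\rho(1-\rho))$. If moreover $\rho\ne1/2$, the A-optimum matrices are exactly the semi-regular SBBDs.}
\end{quote}
We also treat the $N\ge N_1$ not divisible by $N_0$. On $K_{n,n}$ we have $N_0\ge N_1$ for almost all degrees, and then no hypothesis on the size of $N$ remains. Our construction does not cover degree one or its complement, and we have not computed $C$.

The enlargement of $\Omega$ is an application of Kiefer's trace argument \cite{Kiefer}. The main work is the existence proof. Apart from the spanning condition, an SBBD is a rectangular design. Constructions for special parameters are found in \cite{CFM2,SS}, and \cite{CFM2} also gives E-optimality of certain group divisible SBBDs in a different model. The general existence theorems of \cite{Keevash,GKLO} concern blocks of bounded size, while a spanning block has at least $\max(v_1,v_2)$ edges. The closest result for large blocks is that of Kuperberg, Lovett and Peled \cite[Theorem 2.4]{KLP}. Its threshold exceeds the sixth power of the number of independent constraints. Even with its hypotheses verified, it would therefore need order $v^{12}$ blocks or more here.

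Our proof borrows several known ideas. These are Ryser's switches \cite{Ryser}, integral solutions of design equations by local moves \cite{GJ,Wilson}, the reservation of a flexible part that absorbs the remaining error \cite{Keevash,GKLO}, and Krivine's device of adjusting Gaussian correlations before rounding \cite{Krivine}.

Section 2 gives the definitions and the necessary conditions. Section 3 characterizes the designs that attain the trace bound. Section 4 contains the construction and the main theorems. Section 5 comments on deep learning.

\section{Spanning Bipartite Block Design}

We view the edges as the \emph{cells} of a $v_1\times v_2$ array and a block as a vector $x\in\{0,1\}^v$. The all-ones vector and matrix are $\one$ and $J$. Let $W\subset\mathbb R^v$ be the space of arrays with zero row and column sums. It has dimension $d$ and orthogonal projection
\[
P=(I_{v_1}-J_{v_1}/v_1)\otimes(I_{v_2}-J_{v_2}/v_2).
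\]
Fix $0<\rho=k_1/v_2=k_2/v_1=a/g<1$, so that $g$ divides $v_1$ and $v_2$. Let $\cG$ be the set of $(0,1)$-arrays with row sums $k_1$ and column sums $k_2$, that is, with $x-\rho\one\in W$. Repeating the rows and columns of a $g\times g$ circulant shows that $\cG\neq\emptyset$.

\begin{Definition}[\cite{CFM}]
A list of $N$ members of $\cG$, with repetition allowed, is a \emph{semi-regular SBBD} if there are numbers $\mu,\lambda_{12},\lambda_{21},\lambda_{22}$ with the following properties. Every cell lies in $\mu$ blocks. Two distinct cells lie together in $\lambda_{12}$, $\lambda_{21}$ or $\lambda_{22}$ blocks according as they share a row, share a column, or share neither. The design is \emph{regular} if $k_1=k_2$.
\end{Definition}

The blocks are spanning because their degrees are positive. Put
\[
\alpha=Nv\rho(1-\rho)/d .
\]

\begin{Lemma}\label{par}
A matrix $X$ with $N$ rows from $\cG$ is a semi-regular SBBD if and only if
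\begin{equation}\label{gram}
X^\top X=\alpha P+N\rho^2J .
\end{equation}
The right side is an integer matrix if and only if $N_0\mid N$. A semi-regular SBBD has $N\ge d+1$.
\end{Lemma}

\begin{proof}
In a semi-regular SBBD, double counting gives
\begin{equation}\label{count}
\mu=N\rho,\quad \lambda_{12}=\frac{\mu(k_1-1)}{v_2-1},\quad
\lambda_{21}=\frac{\mu(k_2-1)}{v_1-1},\quad \lambda_{22}=\frac{\mu k_1-\lambda_{21}}{v_2-1}.
\end{equation}
Equivalently, $\mu=N\rho$ and
\[
\lambda_{12}=N\rho^2-\frac{N\rho(1-\rho)}{v_2-1},\quad
\lambda_{21}=N\rho^2-\frac{N\rho(1-\rho)}{v_1-1},\quad
\lambda_{22}=N\rho^2+\frac{N\rho(1-\rho)}{d}.
\]
These are the entries of the right side of \eqref{gram}, which proves the first claim.

If $\mu$ and $g^2\lambda_{22}$ are integers, then $g\mid N$ and $d\mid Na(g-a)$. As $\gcd(g,d)=1$, this means $N_0\mid N$. Conversely, let $N_0\mid N$. Then $\mu$ is an integer. The denominator of each $\lambda$ divides $d$ by \eqref{count} and divides $g^2$ by the second display, so it is $1$. Finally, the matrix in \eqref{gram} has rank $d+1$.
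\end{proof}

\begin{Example}
For $v_1=v_2=7$ and $k_1=k_2=3$ we have $N_0=21$ and $d=36$. There is no design with $21$ blocks, so divisibility alone is not always enough. The Fano plane gives a design with $42$ blocks by \cite[Theorem 4.10]{CFM}.
\end{Example}

If $X$ has rows in $\cG$ and column sums $r_e$, we write $X_c=X-\rho J=XP$. Then
\begin{equation}\label{diag}
(X_c^\top X_c-\alpha P)_{ee}=(1-2\rho)(r_e-N\rho),
\end{equation}
and $X^\top X=X_c^\top X_c+N\rho^2J$ when all $r_e$ equal $N\rho$.

\section{Optimality}

The information matrix for model \eqref{model} is $C_X=PX^\top XP$. Let $\alpha_1,\dots,\alpha_d$ be its eigenvalues on $W$. For $X\in\Omega$ these are the eigenvalues used in \cite{CFM}.

\begin{Definition}
For $\rho\ne1/2$, let $\Xi$ be the class of all $N\times v$ $(0,1)$-matrices with $Nv\rho$ ones. For $\rho=1/2$, let $\Xi$ be the class of all $N\times v$ $(0,1)$-matrices. A member of $\Xi$ is \emph{A-optimum} if it minimizes the \emph{A-value} $\sum_i1/\alpha_i$ (with $1/0=\infty$). It is \emph{D-optimum} if it maximizes $\prod_i\alpha_i$, and \emph{E-optimum} if it maximizes $\min_i\alpha_i$.
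\end{Definition}

Every $X\in\Xi$, with rows $x_b$, has $\sum_b\|x_b-\rho\one\|^2=Nv\rho(1-\rho)=d\alpha$. Hence
\begin{equation}\label{trace}
\tr C_X=d\alpha-\sum_{b=1}^N\|(I-P)(x_b-\rho\one)\|^2 .
\end{equation}

\begin{Theorem}\label{opt}
Every $X\in\Xi$ satisfies
\[
\sum_i 1/\alpha_i\ge d/\alpha,\qquad \prod_i\alpha_i\le\alpha^d,\qquad \min_i\alpha_i\le\alpha .
\]
Each of these is an equality if and only if $C_X=\alpha P$. For $\rho\ne1/2$, this happens if and only if $X$ is a semi-regular SBBD. For $\rho=1/2$, it happens if and only if the blocks of $X$ and their complements together form a semi-regular SBBD with $2N$ blocks; in particular it happens when $X$ itself is a semi-regular SBBD.
\end{Theorem}

\begin{proof}
By \eqref{trace}, the arithmetic mean of the $\alpha_i$ is at most $\alpha$. Comparing it with the harmonic mean, the geometric mean and the minimum gives the inequalities and the condition $C_X=\alpha P$. By \eqref{trace} again, this condition holds exactly when all blocks lie in $\cG$ and $X_c^\top X_c=\alpha P$.

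For $\rho\ne1/2$, \eqref{diag} then forces $r_e=N\rho$, so the condition is equivalent to \eqref{gram}. For $\rho=1/2$, adjoining the complements doubles $X_c^\top X_c$ and makes all column sums equal. We then apply Lemma \ref{par} with $2N$ blocks.
\end{proof}

\section{Construction of SBBD}

We now show that the bounds of Theorem \ref{opt} are attained. Assume that $2\le k_1\le v_2-2$ and $2\le k_2\le v_1-2$. Complementing all blocks replaces $\rho$ by $1-\rho$ and preserves $N_0$, $N_1$, $C_X$ and the property of being a semi-regular SBBD. So in the construction we take $\rho\le1/2$. Note that $v_1,v_2\ge4$.

We start from random blocks, some of which come in pairs. The error in $X^\top X$ is written in terms of small local moves, and is then removed exactly by exchanging edges inside the pairs.

We write $A\lesssim B$ or $A=O(B)$ for an inequality up to an absolute constant. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\off$ replaces the diagonal by zero. We use the following fact twice.

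\begin{Property}\label{mask}
Give labels to the rows and columns of a matrix, and replace by zero every entry whose row and column labels differ. This does not increase the operator norm, since the result is a direct sum of submatrices.
\end{Property}

\subsection{Switches}

A \emph{difference} is a vector $\ee_i-\ee_{i'}$ with $i\ne i'$, where the $\ee_i$ are unit vectors. A \emph{switch} is an array $s=(\ee_i-\ee_{i'})\otimes(\ee_j-\ee_{j'})\in W$ formed from two differences. Two switches are \emph{disjoint} if their supports are disjoint, and otherwise they \emph{overlap}. In particular a switch overlaps itself.

For $x\in\cG$, put $y_s(x)=\langle s,x\rangle/2$ if $\langle s,x\rangle=\pm2$, and $y_s(x)=0$ otherwise. The map $x\mapsto x-y_s(x)s$ is an involution of $\cG$. It changes the sign of $y_s$ and fixes $y_t$ for every $t$ disjoint from $s$.

\begin{Lemma}\label{prob}
There is an absolute constant $c_0>0$ such that, for $x$ uniform in $\cG$ and disjoint switches $s,t$,
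\[
p_{st}:=\Pr\bigl(y_s(x)y_t(x)\ne0\bigr)\ \ge\ p:=c_0\rho^4 .
\]
\end{Lemma}

\begin{proof}
The switches have no common row or no common column. By symmetry, assume that they have no common column. The law of $x$ is invariant under row and column permutations, so we may apply uniformly random such permutations to $(s,t)$.

Given $x$, let $D(i,i')$ be the set of columns in which row $i$ has $1$ and row $i'$ has $0$. The sets $D(i,i')$ and $D(i',i)$ are disjoint and have equal size. Call $i,i'$ \emph{far} if this size is at least $\max(2,k_1/4)$.

Suppose that the rows $i,i'$ of $s$ are far, and so are the rows $l,l'$ of $t$. Then the four sets $D(i,i')$, $D(i',i)$, $D(l,l')$, $D(l',l)$ have at least $(k_1/16)^4$ systems of distinct representatives. For $k_1\ge16$ this follows by greedy choice. For $k_1<16$ it follows from Hall's theorem, because any three of the sets include two disjoint ones. So the random columns give $y_s=y_t=1$ with probability at least $(\rho/16)^4$. It remains to bound below, by an absolute constant, the probability that both pairs of rows are far.

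For each $i$ we have $\sum_{i'}|D(i,i')|=k_1v_1(1-\rho)$. A row not far from $i$ contributes at most $\theta k_1$, where $\theta=1/3$ if $k_1\ge3$ and $\theta=1/2$ if $k_1=2$. Hence at least $(v_1(1-\rho-\theta)+\theta)/(1-\theta)$ rows are far from $i$. This is at least $v_1/4+1/2$ if $k_1\ge3$, and at least $v_1/5+1$ if $k_1=2$ and $v_2\ge5$. In these cases the graph of far pairs has minimum degree at least $\max(2,v_1/5)$. As $v_1\ge4$, it contains an edge, a path of two edges, and two disjoint edges. Each occurs in a proportion of its possible placements that is bounded below: by counting for large $v_1$, and by existence for bounded $v_1$. This is the required bound.

Finally let $k_1=2$ and $v_2=4$. The equal column sums force each $2$-set of columns to occur as a row as often as its complement. So the graph of far pairs contains $K_{r,r}$ with $r\ge v_1/6$, which suffices when $v_1>6$. For $v_1\in\{4,6\}$ the set $\cG$ has bounded size and contains an array with $r=v_1/2\ge2$.
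\end{proof}

Write $s\odot t=st^\top+ts^\top$. For a cell $e=(i,j)$, let $q_e$ be any matrix
\[
q_e=\bigl((\ee_i-\ee_{i'})\otimes(\ee_j-\ee_{j'})\bigr)\odot\bigl((\ee_i-\ee_{i''})\otimes(\ee_j-\ee_{j''})\bigr)
\]
with $i,i',i''$ distinct and $j,j',j''$ distinct.

\begin{Lemma}\label{local}
Consider an array with at least four rows and four columns. For all switches $s,t$, the matrix $s\odot t-\sum_es_et_eq_e$ is an integer combination of products $s'\odot t'$ of disjoint switches of that array.
\end{Lemma}

\begin{proof}
Let $\beta$ be a biadditive map, with values in an abelian group, on the integer vectors of sum zero with at least four coordinates. Suppose that $\beta$ vanishes on pairs of differences with disjoint supports. For distinct $i,i',i''$, the value $\beta(\ee_i-\ee_{i'},\ee_i-\ee_{i''})$ does not change when $i'$ or $i''$ is replaced by a fourth index. Such replacements connect all choices of $(i',i'')$, so the value depends only on $i$. Call it $\beta_i$. Writing $\ee_i-\ee_{i'}=(\ee_i-\ee_{i''})+(\ee_{i''}-\ee_{i'})$ gives $\beta(\ee_i-\ee_{i'},\ee_i-\ee_{i'})=\beta_i+\beta_{i'}$. Thus $\beta(u,u')=\sum_iu_iu'_i\beta_i$ for all differences $u,u'$.

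Now take $(u\otimes w)\odot(u'\otimes w')$ modulo the group generated by the products of disjoint switches. Apply the above first to $(u,u')$ and then to $(w,w')$.
\end{proof}

We next select $O(v)$ switches that represent errors with small coefficients. For $i=1,2$, take a connected graph $\Gamma_i$ on $V_i$ whose degrees are $O(1)$ and whose least positive Laplacian eigenvalue is bounded below by an absolute constant. Such expanders exist for all large orders \cite{Alon}, and complete graphs serve for the remaining orders. Their diameter is $O(\log v)$.

Let $\cS$ contain one of $\pm s$ for each switch $s$ whose two rows are within distance $6$ in $\Gamma_1$ and whose two columns are within distance $6$ in $\Gamma_2$. Let $S$ be the matrix whose columns are the members of $\cS$. Each cell lies in $O(1)$ of them, so $|\cS|\lesssim v$ and $\|S\|\lesssim1$. Also $|\cS|\ge d$. Fix each $q_e$ with $i',i''$ within distance $2$ of $i$, and $j',j''$ within distance $2$ of $j$. Call a matrix indexed by $\cS\times\cS$ \emph{proper} if it is symmetric and vanishes on overlapping pairs.

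\begin{Lemma}\label{rep}
\begin{enumerate}
\item[(1)] There is a matrix $S^*$ with $\|S^*\|\lesssim1$ such that every integer vector $w\in W$ equals $Sf$ for an integer vector $f$ with $\|f-S^*w\|_\infty\lesssim\sqrt v\log v$.
\item[(2)] Every symmetric matrix $M=PMP$ can be written as
\[
M=SFS^\top+\tfrac12\sum_eM_{ee}\,q_e,\qquad F\text{ proper},\qquad \|F\|\lesssim\|M\|+v(\log v)^2 .
\]
If $M$ is an integer matrix with zero diagonal, then $F$ can be chosen integral.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\partial_i$ be an oriented incidence matrix of $\Gamma_i$, and put $S_0=\partial_1\otimes\partial_2$. We may suppose that the columns of $S_0$ form a subset $\cS_0$ of $\cS$, and we extend by zeros from $\cS_0$ to $\cS$. The column space of $S_0$ is $W$, and its Moore--Penrose inverse $S^*$ has norm $O(1)$.

Let the $j$-th column of $\Theta_i$ be the signed incidence vector of a shortest path from vertex $1$ to vertex $j$ of $\Gamma_i$, so that $\partial_i\Theta_i\ee_j=\ee_j-\ee_1$. Then $\Theta=\Theta_1\otimes\Theta_2$ is an integer matrix, $S_0\Theta$ is the identity on $W$, and $\|\Theta s\|\lesssim\log v$ for every switch $s$.

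(1) Round the entries of $S^*w$ to adjacent integers, independently and without bias, to obtain $f_1$. Put $f=f_1+\Theta(w-S_0f_1)$. This is integral, and $S_0f=w$. As $w-S_0f_1=S_0(S^*w-f_1)$, we have $\EE\|f-f_1\|^2\le\sum_{s\in\cS_0}\|\Theta s\|^2\lesssim v(\log v)^2$. So some outcome is as required.

(2) We first write $M=S_0F'S_0^\top$ with $F'$ symmetric. In general, take $F'=F_0:=S^*MS^{*\top}$.

In the integral case, round $F_0$ to a symmetric matrix $F_1$, independently and without bias, using adjacent integers above the diagonal and adjacent even integers on it. Then $\|F_0-F_1\|\lesssim v$. The matrix $M_1=M-S_0F_1S_0^\top=S_0(F_0-F_1)S_0^\top$ is symmetric and integral with even diagonal. Hence so is $F_2=\Theta M_1\Theta^\top$. Moreover $S_0F_2S_0^\top=M_1$ and
\[
\EE\|F_2\|_F^2\lesssim\sum_{s,t\in\cS_0}\|\Theta s\|^2\|\Theta t\|^2\lesssim v^2(\log v)^4 .
\]
Take $F'=F_1+F_2$ for a suitable outcome.

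In both cases $\|F'\|\lesssim\|M\|+v(\log v)^2$. We have $M=\sum c_{st}\,s\odot t$, summed over unordered pairs, where $c_{st}=F'_{st}$ for $s\ne t$ and $c_{ss}=F'_{ss}/2$. These are integers in the integral case. Since $M_{ee}=2\sum c_{st}s_et_e$,
\[
M-\tfrac12\sum_eM_{ee}q_e=\sum_{\text{disjoint}}c_{st}\,s\odot t+\sum_{\text{overlapping}}c_{st}\Bigl(s\odot t-\sum_es_et_eq_e\Bigr).
\]
For an overlapping pair choose a common cell $(i,j)$. Take the subarray formed by the balls of radius $3$ about $i$ in $\Gamma_1$ and about $j$ in $\Gamma_2$. It has bounded size and at least four rows and columns. It contains $s$, $t$ and the switches defining the relevant $q_e$, and all its switches lie in $\cS$ up to sign. Rewrite the bracket by Lemma \ref{local} in this subarray. Only finitely many configurations occur up to relabelling, so the coefficients can be taken $O(1)$.

Each switch lies in the subarrays of $O(1)$ overlapping pairs. We therefore obtain a proper $F$ that differs from $F'$ in $O(1)$ entries of each row and column, each by $O(\|F'\|)$. Hence $\|F\|\lesssim\|F'\|$.
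\end{proof}

The graph of overlaps between distinct members of $\cS$ has bounded degree. Colour $\cS$ with $O(1)$ colours so that switches at distance one or two in this graph get different colours.

\begin{Lemma}\label{split}
There is a list $\mathcal T$ of $O(\log v)$ subsets of $\cS$, each consisting of pairwise disjoint switches, with the following property. Every proper integer matrix $F$ is a sum $\sum_{T\in\mathcal T}F_T$ of proper integer matrices, where $F_T$ is supported on $T\times T$ and $\|F_T\|\le\|F\|$.
\end{Lemma}

\begin{proof}
Put each colour class into $\mathcal T$, with the corresponding principal submatrix of $F$. Between two classes $\mathcal A,\mathcal A'$ the overlaps form a matching. Label their members by binary words of a common length $O(\log v)$, so that $s\in\mathcal A$ and $t\in\mathcal A'$ have the same word exactly when they overlap. For each position $i$ and bit $b$, let $T$ consist of the members of $\mathcal A$ with $i$-th bit $b$ and the members of $\mathcal A'$ with $i$-th bit $1-b$. Let $F_T$ keep the entries $(s,t)$ and $(t,s)$ for which $s\in T\cap\mathcal A$, $t\in T\cap\mathcal A'$ and the two words agree before position $i$. Each disjoint pair is kept exactly once, and Property \ref{mask} bounds the norms.
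\end{proof}

\subsection{Pairs of blocks}

Let $N\ge N_1$ and $L=\log N$. We have $\rho\ge1/v$, so $\log N_1\lesssim\log C\,\log v$. Also $(\log v)^4\lesssim v$, and $x/(\log x)^j$ increases for $x\ge\mathrm e^j$. Hence, for any prescribed constant $C_0$, a large enough $C$ gives
\begin{equation}\label{big}
N\ge C_0p^{-4}vL^5,\qquad N\ge C_0p^{-4}L^9 .
\end{equation}
Let $h_0$ be the least power of two with $h_0\ge|\cS|$, and put
\[
K_0=\Bigl\lfloor\frac{c_1N}{vL^2}\Bigr\rfloor,\qquad
K_1=\Bigl\lceil\frac{C_1\sqrt{K_0L}}{p}\Bigr\rceil,\qquad \gamma=3^{-10}pK_0 .
\]
The absolute constants $c_1$ (small) and $C_1$ (large) are fixed below, and $C_0$ is chosen last. Write $A\ll B$ if $A/B$ can be made arbitrarily small by taking $C_0$ large. From \eqref{big} we get $K_0\gg p^{-4}L^3$ and $\gamma h_0\gtrsim pN/L^2$, and then
\begin{equation}\label{sizes}
L\ll pK_1,\qquad K_1L\ll\gamma,\qquad
\sqrt{NvL/p}+N^{3/4}L^{1/4}+vL^2\ll\gamma h_0 .
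\end{equation}

An event is \emph{likely} if it fails with probability at most $N^{-10}$. Each union bound below involves $O(N^5)$ likely events. We use three standard inequalities: \cite[Theorems 1.6 and 1.1]{Tropp} and \cite[Theorem 4.4.5]{Ver}. They are stated for matrices with at most $N$ rows and columns.

\begin{Property}\label{conc}
\begin{enumerate}
\item[(1)] (Bernstein) Let $Z$ be a sum of independent mean-zero matrices of norm at most $b$, with $\|\EE ZZ^\top\|,\|\EE Z^\top Z\|\le\omega$. Then it is likely that $\|Z\|\lesssim\sqrt{\omega L}+bL$.
\item[(2)] (Chernoff) Let $Z$ be a sum of independent positive semidefinite matrices of norm at most $b$, with $m_1I\preceq\EE Z\preceq m_2I$. Then $\frac12m_1I\preceq Z\preceq2m_2I$, except with probability at most $2N\exp(-m_1/(8b))$.
\item[(3)] Let $Z$ be an $n_1\times n_2$ matrix with independent mean-zero entries in $[-2,2]$. Then it is likely that $\|Z\|^2\lesssim n_1+n_2+L$.
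\end{enumerate}
\end{Property}

\begin{Definition}
Let $U$ be a set of pairwise disjoint switches of $\cS$. A \emph{$U$-pair} consists of a uniformly random $x\in\cG$ and the block $x'=x-Sy$. Here $y$, the \emph{sign vector}, has entries $y_s(x)$ for $s\in U$ and $0$ elsewhere. Thus $x,x'=c\pm Sy/2$ with $c=(x+x')/2$. To \emph{re-sign} the pair is to change the signs of some entries of $y$ while keeping $c$.
\end{Definition}

The block $x'$ is also uniform in $\cG$. Re-signing keeps both blocks in $\cG$ and preserves $x+x'$. Its effect on $X^\top X$ is read from
\begin{equation}\label{pair}
xx^\top+x'x'^\top=2cc^\top+\tfrac12Syy^\top S^\top .
\end{equation}

For each $T\in\mathcal T$ form a binary tree of \emph{nodes} $(U,h)$ with $|U|\le h$. The root is $(T,h_0)$. A node with $h\ge2$ has children $(A,h/2)$ and $(B,h/2)$, where $U=A\cup B$ is a partition. Empty sets are allowed throughout. To each node with $h\ge2$ attach the following pairs, all sampled independently.
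\begin{itemize}
\item The \emph{coarse stage} has $K_0h$ $U$-pairs.
\item For $m=h/2,h/4,\dots,1$, partition $B$ into $h/(2m)$ parts of size at most $m$. \emph{Stage $m$} has $K_1m$ $(A\cup B')$-pairs for each part $B'$, and so $K_1h/2$ pairs in all.
\end{itemize}
Since $K_1L\le K_0$, the total number of pairs is $O(K_0vL^2)$. Fix $c_1$ so that it is at most $N/4$.

At a node, let $n_{st}$ be the number of coarse pairs with $y_sy_t\ne0$. At stage $m$, let $\Delta$ be the matrix whose rows are the sign vectors of that stage restricted to $B$. For $s\in A$, let $\Delta_s$ be obtained from $\Delta$ by replacing the rows with $y_s=0$ by zero. Let $Y_T$ be the matrix whose rows are all the sign vectors in the tree of $T$.

\begin{Lemma}\label{good}
With probability at least $0.9$, the following hold in all trees, nodes and stages.
\begin{enumerate}
\item[(G1)] $n_{st}>0$ and $|K_0hp_{st}/n_{st}-1|\le h^{-1/2}$ for distinct $s,t\in U$.
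\item[(G2)] $\|\Delta\|^2\le2K_1m$, and $\Delta_s^\top\Delta_s\succeq\frac12pK_1mI$ for all $s\in A$.
\item[(G3)] $\|\off(Y_T^\top Y_T)\|\le\gamma h_0/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The number $n_{st}$ is binomial with mean $K_0hp_{st}$. By Bernstein's inequality, its relative deviation is likely to be $O(\sqrt{L/(pK_0h)})\ll h^{-1/2}$. This gives (G1).

Reversing one switch preserves the uniform law. So in a pair belonging to a part $B'$, the restriction $u$ of $y$ to $B'$ has $\EE uu^\top$ and $\EE y_s^2uu^\top$ diagonal. Their diagonal entries lie in $[p,1]$ by Lemma \ref{prob}, and $\|u\|^2\le m$. The matrices $\Delta^\top\Delta$ and $\Delta_s^\top\Delta_s$ are block diagonal over the parts. Chernoff's inequality and $L\ll pK_1$ give (G2).

For the same reason, each sign vector has $\EE\off(yy^\top)=0$ and $\EE yy^\top\preceq I$. Also $\|\off(yy^\top)\|\le h_0$ and
\[
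\off(yy^\top)^2=(\|y\|^2-2)yy^\top+\mathrm{diag}(y_s^2)\preceq h_0yy^\top+I .
\]
So it is likely that $\|\off(Y_T^\top Y_T)\|\lesssim\sqrt{NvL}+vL$. Now (G3) follows from \eqref{sizes}.
\end{proof}

\subsection{Choice of signs}

From here on the pairs are fixed and satisfy (G1)--(G3). The randomness in this subsection is new and serves only to find signs.

\begin{Lemma}\label{gauss}
Let $G$ be symmetric with zero diagonal and $\|G\|\le1/4$. There is a random $(\pm1)$-vector $z$ with $\EE zz^\top=I+G$ and $\Var(z^\top Qz)\le15\|Q\|_F^2$ for every matrix $Q$.
\end{Lemma}

\begin{proof}
Let $\Sigma$ have unit diagonal and off-diagonal entries $\operatorname{arsinh}(\mathrm e\,G_{st})$. The operator norm is submultiplicative for entrywise products. So the power series of $\operatorname{arsinh}$ gives $\|\Sigma-I\|\le\arcsin(\mathrm e/4)<1$. Take $\xi\sim\mathrm N(0,\Sigma)$ and put $\phi_s=\sin\xi_s$. Given $\xi$, let the $z_s$ be independent signs with means $\phi_s$. For $s\ne t$,
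\[
\EE z_sz_t=\tfrac12\EE\bigl(\cos(\xi_s-\xi_t)-\cos(\xi_s+\xi_t)\bigr)=\mathrm e^{-1}\sinh\Sigma_{st}=G_{st}.
\]

We may assume that $Q$ is symmetric with zero diagonal. Then $\EE(z^\top Qz\mid\xi)=\phi^\top Q\phi$. The Gaussian Poincar\'e inequality, $\Var\psi(\xi)\le\|\Sigma\|\,\EE\|\nabla\psi(\xi)\|^2$, bounds the variance of this by $8\EE\|Q\phi\|^2\le8\EE\|Qz\|^2$. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected variances in each variable. It bounds the expected conditional variance of $z^\top Qz$ by $4\EE\|Qz\|^2$. (See \cite[Chapter 3]{BLM} for both inequalities.) Finally $\EE\|Qz\|^2\le\frac54\|Q\|_F^2$.
\end{proof}

Call a random matrix $R$ a \emph{$\kappa$-noise} if it is a sum of independent mean-zero matrices whose rows all have length at most $\sqrt{\kappa/L}$, and $\Var\tr(Q^\top R)\le\kappa\|Q\|_F^2$ for every $Q$. This property passes to submatrices and to larger $\kappa$.

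\begin{Lemma}\label{noise}
Let $R$ be a $\kappa$-noise with at most $h$ rows $r_s$ and at most $h$ columns. Let $\Psi_s$ be fixed matrices of a common size, with at most $N$ rows and norm at most $\ell$. Let $Z$ have columns $\Psi_sr_s$. Then each of the bounds
\[
\|Z\|\lesssim\ell\sqrt{\kappa hL},\qquad |Z_{js}|\lesssim\|\Psi_s^\top\ee_j\|\sqrt{\kappa L}
\]
is likely.
\end{Lemma}

\begin{proof}
Each summand of $R$ gives a summand of $Z$ with Frobenius norm at most $\ell\sqrt{h\kappa/L}$. For unit vectors $u,w$ we have
\begin{align*}
\EE\|Z^\top u\|^2&=\sum_s\Var\langle\Psi_s^\top u,r_s\rangle\le\kappa h\ell^2,\\
\EE\|Zw\|^2&=\sum_j\Var\sum_sw_s\langle\Psi_s^\top\ee_j,r_s\rangle\le\kappa\sum_sw_s^2\|\Psi_s\|_F^2\le\kappa h\ell^2 .
\end{align*}
Apply Bernstein's inequality to $Z$, and also to the single entry $Z_{js}=\langle\Psi_s^\top\ee_j,r_s\rangle$.
\end{proof}

The next lemma is the core of the construction. The coarse stage approximates the target. The later stages make it exact between $A$ and $B$, and they leave inside $A$ and $B$ an error that the children can absorb.

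\begin{Lemma}\label{core}
Let $(U,h)$ be a node, and consider the pairs attached to it and to its descendants. Let $H$ be a symmetric integer matrix on $U\times U$ with zero diagonal and $\|H\|\le\gamma h$. Suppose that for $s\ne t$ the entry $H_{st}$ has the same parity as the number of these pairs with $y_sy_t\ne0$. Then these pairs can be re-signed so that $\off(\sum yy^\top)=H$.
\end{Lemma}

\begin{proof}
We use induction on $h$. For $h=1$ there is nothing to prove.

\emph{The coarse stage.} Put $G_{st}=H_{st}/n_{st}$ and $G^0_{st}=H_{st}/(K_0hp_{st})$, with zero diagonals. By symmetry, $p_{st}$ is determined by which of eight equalities hold: four between a row index of $s$ and one of $t$, and four between column indices. By Property \ref{mask}, restricting a matrix to the entries where one such equality holds does not increase its norm. Restricting to the entries where it fails at most doubles the norm. Summing over all patterns gives $\|G^0\|\le3^8\|H\|/(pK_0h)\le1/9$. By (G1), $\|G-G^0\|\le h^{-1/2}\|G^0\|_F\le\|G^0\|$. Hence $\|G\|\le1/4$.

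For each coarse pair take an independent copy $z$ of the vector of Lemma \ref{gauss}, and replace each $y_s$ by $|y_s|z_s$. Let $R_0=H-\off(\sum yy^\top)$, with the sum over the coarse pairs. Since $n_{st}G_{st}=H_{st}$, we have $R_0=-\sum(yy^\top-\EE yy^\top)$. The rows of each summand have length at most $2\sqrt h$, and $K_0\ge L$. So $R_0$ is a $15K_0h$-noise. By Lemma \ref{noise} with $\Psi_s=I$, it is likely that
\begin{equation}\label{R0}
\|R_0\|\lesssim h\sqrt{K_0L}\le K_1h .
\end{equation}

\emph{The input to stage $m$.} At stage $m$ we re-sign only the coordinates in $A$, so $\Delta$ and the $\Delta_s$ do not change. Let $R$ be the $A\times B$ part of $H$ minus the contributions of the earlier stages, and let $r_s$ be its rows. We maintain that $R$ is a $30K_0m$-noise with respect to the random choices of the preceding stage, all choices before that stage being fixed. For $m=h/2$ this has just been shown.

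Put $\Psi_s=\Delta_s(\Delta_s^\top\Delta_s)^{-1}$, and let $Z$ have columns $\Psi_sr_s$ for $s\in A$. Then $Z_{js}=0$ whenever pair $j$ has $y_s=0$, and
\[
Z^\top\Delta=R .
\]
By (G2), $\|\Psi_s\|^2\le2/(pK_1m)$, and the rows of $\Psi_s$ have length at most $2/(pK_1\sqrt m)$. By Lemma \ref{noise}, the bounds $|Z_{js}|\lesssim\sqrt{K_0L}/(pK_1)\le1/C_1$ and $\|Z\|^2\lesssim K_0hL/(pK_1)\le K_1h$ are likely. Fix $C_1$ so large that they imply
\begin{equation}\label{Z}
\max_{j,s}|Z_{js}|\le1,\qquad\|Z\|^2\lesssim K_1h .
\end{equation}
We now fix an outcome of the preceding stage that satisfies \eqref{Z} together with its own norm bound, which is \eqref{R0} or \eqref{eta} below.

\emph{Stage $m\ge2$.} Whenever pair $j$ has $y_s\ne0$ with $s\in A$, replace $y_s$ by an independent random sign of mean $Z_{js}$. The new sign vectors restricted to $A$ are the rows of $Z+\eta$, where $\eta$ has independent mean-zero entries in $[-2,2]$ of variance at most $1$. By Property \ref{conc}(3), it is likely that
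\begin{equation}\label{eta}
\|\eta\|^2\lesssim K_1h .
\end{equation}
The input to the next stage is $R-(Z+\eta)^\top\Delta=-\eta^\top\Delta$. It has one summand for each entry of $\eta$, with rows of length at most $2\sqrt m$. By (G2),
\[
\Var\tr(Q^\top\eta^\top\Delta)\le\|\Delta Q^\top\|_F^2\le2K_1m\|Q\|_F^2 .
\]
As $2L\le K_1\le K_0$, it is a $2K_1m$-noise and hence a $30K_0(m/2)$-noise, as required.

\emph{Stage $1$.} Fix $s\in A$ and $t\in B$, and let $n$ be the number of pairs of this stage with $y_sy_t\ne0$. By (G2), $2\le n\le K_1$. The matrix $\Delta_s^\top\Delta_s$ is diagonal, so for these pairs $Z_{js}=\Delta_{jt}R_{st}/n$. Thus \eqref{Z} gives $|R_{st}|\le n$. No pair attached to a proper descendant has $y_sy_t\ne0$, so the parity hypothesis gives $R_{st}\equiv n\pmod2$.

We may therefore choose the $n$ signs $y_s$ so that the products $y_sy_t$ form a uniformly random $(\pm1)$-vector with sum $R_{st}$. Do this independently for all $(s,t)$. There is no conflict, because each pair of this stage has at most one nonzero coordinate in $B$. Give the remaining nonzero coordinates in $A$ independent uniform signs. The $A\times B$ part of $H$ is now attained exactly.

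Again the new signs on $A$ form a matrix $Z+\eta$ with $\EE\eta=0$. Here $\eta$ is a sum of independent mean-zero pieces with disjoint supports. Each piece lies in one column, has norm at most $2\sqrt{K_1}$, and has covariance matrix $\preceq2I$. (For $n$ exchangeable signs with a fixed sum, the covariance matrix is $\preceq\frac n{n-1}I$.) Hence $\|\EE\eta\eta^\top\|\le h$ and $\|\EE\eta^\top\eta\|\le K_1h$. By Bernstein's inequality, some outcome has $\|\eta\|^2\lesssim K_1hL+K_1L^2$. Also $\|\eta\|_F^2\le K_1h^2$ always. Using the first bound for $h\ge L$ and the second for $h<L$, we get $\|\eta\|^2\lesssim K_1hL$.

\emph{The children.} Let $H'=H-\off(\sum yy^\top)$, with the sum over all pairs attached to $(U,h)$. The sign matrix $(Z+\eta\mid\Delta)$ has squared norm $O(K_1h)$ at each of the $O(L)$ stages $m\ge2$, and $O(K_1hL)$ at stage $1$. With \eqref{R0} this gives $\|H'\|\lesssim K_1hL$. So $\|H'\|\le\gamma h/2$ by \eqref{sizes}. The matrix $H'$ vanishes on $A\times B$, and its restrictions to $A\times A$ and $B\times B$ satisfy the parity hypothesis for the two children. The induction hypothesis completes the proof.
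\end{proof}

\begin{Corollary}\label{absorb}
Let $F$ be a proper integer matrix with $\|F\|\le\gamma h_0/4$. The pairs can be re-signed so that their contribution to $X^\top X$ increases by exactly $SFS^\top$.
\end{Corollary}

\begin{proof}
Split $F$ by Lemma \ref{split}. By (G3), Lemma \ref{core} applies at the root $(T,h_0)$ with $H=\off(Y_T^\top Y_T)+2F_T$. Re-signing does not change the diagonal of $Y_T^\top Y_T$. So by \eqref{pair} the change from this tree is $SF_TS^\top$.
\end{proof}

\subsection{Regular and semi-regular SBBD}

\begin{Theorem}\label{exist}
Let $2\le k_1\le v_2-2$, $2\le k_2\le v_1-2$, $v_1k_1=v_2k_2$ and $N\ge N_1$.
\begin{enumerate}
\item[(1)] A semi-regular SBBD with $N$ blocks and degrees $k_1,k_2$ exists if and only if $N_0\mid N$.
\item[(2)] Whether or not $N_0\mid N$, there is a matrix $X$ with $N$ rows from $\cG$, column sums differing by at most one, and $\|C_X-\alpha P\|_F\lesssim v$.
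\end{enumerate}
\end{Theorem}

\begin{proof}
Necessity in (1) is Lemma \ref{par}. For the construction let $\rho\le1/2$. Take the pairs above, and add independent uniform members of $\cG$, called \emph{single} blocks, until there are $N$ blocks $x_b$. At least $N/2$ of them are single.

Write $N\rho=n'+a'/g$ with integers $n'$ and $0\le a'<g$. Let $r$ be $n'\one$ plus a $(0,1)$-array of density $a'/g$ with constant row sums and constant column sums. Then $r-N\rho\one$ lies in $W$ and has entries in $(-1,1)$. Put $w=r-\sum_bx_b$, an integer vector in $W$.

\emph{The random start.} The whole set $\cG$ is a semi-regular SBBD by symmetry. So Lemma \ref{par} shows that each $u_b=x_b-\rho\one$ has mean zero and $\EE u_bu_b^\top=(\alpha/N)P\preceq I$. Also $\|u_b\|^2\le v$. Apply Bernstein's inequality with each pair as one summand, using $(Z_1+Z_2)^2\preceq2Z_1^2+2Z_2^2$ for symmetric $Z_1,Z_2$. With probability at least $0.9$,
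\begin{equation}\label{start}
\|X_c^\top X_c-\alpha P\|\lesssim\sqrt{NvL},\qquad \|S^*w\|_\infty\lesssim\sqrt{NL}.
\end{equation}
In particular $\|X_c\|\lesssim\sqrt N$.

Assign the single blocks in advance, as evenly as possible, to the colours of $\cS$. A uniform block has $y_s=1$ with probability at least $p/2$, and likewise $y_s=-1$. So for some absolute $c_2>0$ the following holds with probability at least $0.9$: for every $s\in\cS$, each sign of $y_s$ occurs in at least $c_2pN$ single blocks of the colour of $s$. Fix an outcome with this property, \eqref{start} and (G1)--(G3).

\emph{Column sums.} By Lemma \ref{rep}(1), $w=Sf$ with $f$ integral and $\|f\|_\infty\lesssim\sqrt{NL}\ll pN$. For each $s$ in turn, add $\operatorname{sgn}(f_s)s$ to $|f_s|$ single blocks of the colour of $s$ that have $y_s=-\operatorname{sgn}(f_s)$. Switches of one colour are disjoint, so these moves do not interfere and the blocks stay in $\cG$. We can do this while using no block more than $\ell=\lceil2\|f\|_1/(c_2pN)\rceil$ times. Indeed, at most $c_2pN/2$ blocks ever reach this limit, so at least $c_2pN/2\ge|f_s|$ suitable blocks are always available.

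The column sums now equal $r$. The matrix $X$ has changed by $DS^\top$, where $D$ is a $(0,\pm1)$-matrix with at most $\ell$ nonzero entries per row and at most $\|f\|_\infty$ per column. Thus
\[
\|D\|^2\le\ell\,\|f\|_\infty\lesssim vL/p+\sqrt{NL}\lesssim N .
\]
So $X_c^\top X_c$ has changed by $O(\sqrt N\|D\|)$ in norm. For the new design, $M=\alpha P-X_c^\top X_c$ satisfies $M=PMP$ and
\[
\|M\|\lesssim\sqrt{NvL/p}+N^{3/4}L^{1/4}.
\]

\emph{Concurrences.} Take $F$ from Lemma \ref{rep}(2). By \eqref{sizes}, $\|F\|+v\ll\gamma h_0$. The pairs have not been touched, so Corollary \ref{absorb} is available, and it preserves the column sums.

If $N_0\mid N$, then $r=N\rho\one$. So $M=\alpha P+N\rho^2J-X^\top X$ is an integer matrix with zero diagonal, by Lemma \ref{par} and \eqref{diag}. We may take $F$ integral, and $M=SFS^\top$. Corollary \ref{absorb} then yields \eqref{gram}, which proves (1).

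For general $N$, round $F$ to a proper integer matrix $\widetilde F$ with $\|\widetilde F-F\|_F\le|\cS|$, and apply Corollary \ref{absorb} to $\widetilde F$. The resulting design has
\[
C_X-\alpha P=S(\widetilde F-F)S^\top-\tfrac12\sum_eM_{ee}q_e .
\]
Since $|M_{ee}|\le1$ by \eqref{diag}, the Frobenius norm is $O(v)$. This proves (2).
\end{proof}

We can now state the optimality theorem with no assumption of existence.

\begin{Theorem}\label{main}
Assume the hypotheses of Theorem \ref{exist}.
\begin{enumerate}
\item[(1)] If $N_0\mid N$, the least A-value in $\Xi$ is $d/\alpha=d^2/(Nv\rho(1-\rho))$, and the A-, D- and E-optimum designs coincide. For $\rho\ne1/2$ they are exactly the semi-regular SBBDs. For $\rho=1/2$ they are exactly the designs that become semi-regular SBBDs when the complements of their blocks are adjoined.
\item[(2)] For every $N\ge N_1$, the least A-value in $\Xi$ is $(d/\alpha)(1+O(v/\alpha^2))$. If $\rho\ne1/2$, it equals $d/\alpha$ only when $N_0\mid N$.
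\item[(3)] For every $N\ge N_1$, an A-optimum design has $O(v^2\max(v_1,v_2)/\alpha)$ blocks outside $\cG$. In particular, all its blocks are semi-regular once $\alpha$ exceeds a large absolute constant times $v^2\max(v_1,v_2)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (1) and the last sentence of (2) follow from Theorems \ref{opt} and \ref{exist}(1).

The design of Theorem \ref{exist}(2) has $\sum_i\alpha_i=d\alpha$ and $\sum_i(\alpha_i-\alpha)^2\lesssim v^2$. As $\alpha\ge Cv/2$, all $\alpha_i$ are at least $\alpha/2$. Therefore
\[
\sum_i\frac1{\alpha_i}=\frac d\alpha+\sum_i\frac{(\alpha_i-\alpha)^2}{\alpha^2\alpha_i}=\frac d\alpha+O\Bigl(\frac{v^2}{\alpha^3}\Bigr).
\]
Together with Theorem \ref{opt}, this proves (2).

Let an A-optimum design have $\tr C_X=d\alpha-\delta$. Its A-value is at least $d^2/(d\alpha-\delta)\ge d/\alpha+\delta/\alpha^2$, so $\delta\lesssim v^2/\alpha$. If a block $x$ is not in $\cG$, some row or column sum of $x-\rho\one$ is a nonzero integer. Projecting onto the indicator of that row or column gives $\|(I-P)(x-\rho\one)\|^2\ge1/\max(v_1,v_2)$. Now (3) follows from \eqref{trace}.
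\end{proof}

For most regular parameters, the divisibility condition already forces $N\ge N_1$.

\begin{Corollary}
Let $v_1=v_2=n\to\infty$. For all but at most $n^{19/20+o(1)}$ of the degrees $1\le k\le n-1$, the following holds for every $N\ge1$. A regular SBBD of degree $k$ with $N$ blocks exists if and only if $N_0\mid N$, and in that case these designs are exactly the A-optimum members of $\Xi$. In particular, the least possible number of blocks is $N_0$.
\end{Corollary}

\begin{proof}
Put $\theta=n^{1/20}$ and recall that $d=(n-1)^2$. Discard $k$ if $\min(k,n-k)<n/\theta$, or if one of $\gcd(k,n)$, $\gcd(k,d)$, $\gcd(n-k,d)$ exceeds $\theta$. The numbers $n$ and $d$ have $n^{o(1)}$ divisors, and a divisor larger than $\theta$ has at most $n/\theta$ multiples below $n$. So at most $n^{1+o(1)}/\theta$ degrees are discarded.

For the other degrees $g\ge n/\theta>2$, and $a(g-a)$ divides $k(n-k)$. Hence
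\[
N_0\ge nd/\theta^3=n^{17/20}(n-1)^2,\qquad N_1\le Cn^{16/20}n^2(2\log n)^5 .
\]
So $N_0\ge N_1$ for large $n$. Apply Lemma \ref{par} and Theorems \ref{exist} and \ref{main}.
\end{proof}

\section{Application to Deep Learning}

DropConnect \cite{Wan} trains a neural network on random subgraphs of each complete bipartite layer. It was proposed in \cite{CFM} to use the blocks of an SBBD instead, so that no node loses all its connections. In the semi-regular designs constructed there, the widths of the layer and the retention rate $\rho$ have to be those of a BIBD.

Theorem \ref{exist} allows any widths and any rate that give integral degrees, provided each node keeps at least two connections and drops at least two. For a fixed rational rate we have $N_0\le gd$. So there is an exactly balanced schedule with $O_\rho(v(\log v)^5)$ masks for a layer with $v$ weights, while more than $d$ masks are always needed. This is a statement about the masks and the linear model \eqref{model}. We make no claim about the accuracy of the trained network.

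\end{document}
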